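# THE PRECISION NEEDED TO REMOVE DEGENERACY FROM UNIMODULAR PROBLEMS: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strongly feasible bases amount to a fixed perturbation of $O(\log m)$ bits that removes all primal degeneracy from a transshipment problem with $m$ arcs. This paper determines which classes of totally unimodular problems admit such a perturbation, and how many bits the others require. The classes considered are classes of regular matroids that are closed under minors and 2-sums and do not contain every graphic matroid. For each of them the requirement is $O(\log m)$, $\Theta(\log^2 m/\log\log m)$ or $\Theta(\sqrt m)$ bits, and three families of grids decide which case holds. For dual degeneracy on networks with no $K_t$ minor, the three cases are $t\le5$, $t=6$ and $t\ge7$.

## 1. INTRODUCTION

This paper classifies totally unimodular problems by the precision with which their data must be perturbed to remove degeneracy. The point of departure is the network augmenting path (NAP) algorithm of Barr, Elam, Glover and Klingman [4], whose bases are the strongly feasible bases of Cunningham [8]. Using only these bases is equivalent to making every other node of an $n$-node network ship an extra $1/n$ to the root [15]. This perturbation does not depend on the data, and it is so coarse that every entering rule makes measurable progress. The lexicographic perturbation, by contrast, uses on the order of $m$ bits for $m$ variables.

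For dual degeneracy, the corresponding object is an arc weighting under which no cycle has weight zero. Weights of $O(\log m)$ bits are known for planar graphs [6], graphs on a fixed orientable surface [10, 11], and graphs excluding $K_5$ or any other single-crossing minor [3, 9]. The case of a general excluded minor is raised in [9]. Kane, Lovett and Rao [12] showed that $K_{n,n}$ requires $\Omega(n)$ bits.

Both questions are instances of one question about regular matroids. For a minor-closed class that omits some graphic matroid, the following is proved. The three grids are defined in Section 2.

(1) If the class contains all Möbius grids or all vortex grids, it requires $\Theta(\sqrt m)$ bits.

(2) If it omits a grid of each of these two kinds, $O(\log^2m/\log\log m)$ bits suffice. This many are required if the class contains all fan grids and is closed under 2-sums.

(3) If it omits a grid of each of the three kinds, $O(\log m)$ bits suffice.

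For classes closed under 2-sums, (3) therefore describes exactly where a perturbation as coarse as that of the NAP algorithm exists. The lower bounds are proved in Section 3 and the upper bounds in Sections 4 and 5.

## 2. BACKGROUND

### Resolving Weightings

A regular matroid $M$ on a set $E$ of $m$ elements is represented by the columns $\mathbf a_e$ of a totally unimodular matrix. The representation is unique up to row operations and column signs. A *circuit* is a minimal dependency $x$, scaled to have entries $0,\pm1$. A graph is identified with its cycle matroid, so its circuits are its cycles, traversed in either direction.

A *weighting* is an integer vector $w$, and its *range* is the maximum of $|w\cdot x|$ over all circuits. It *resolves* $M$ if it vanishes on no circuit. The *precision* of $M$ is the least value of $\log_2(1+\text{range})$ over resolving weightings.

**Remark 1:** Consider the problem of minimizing $cx$ subject to $Ax=b$, $0\le x\le u$. Let the data be integers, $u>0$, and $A$ totally unimodular of full row rank. Let $w$ resolve the dual of the column matroid with range $W$, and replace $b$ by $b+Aw/(W+1)$. Then every feasible basis is nondegenerate and is feasible for the original problem. Every pivot lowers the objective by at least $1/(W+1)$.

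**Proof:** The rows of a simplex tableau are circuits of the dual matroid. Each basic variable therefore differs from its original integer value by a nonzero multiple of $1/(W+1)$ of absolute value less than one. The reduced costs are integers. ∎

Conversely, a real vector $w$ that vanishes on a tableau row leaves that basis degenerate for suitable data. If it vanishes on no circuit and the nonzero values $|w\cdot x|$ have ratio at most $R$, scaling and rounding give a resolving weighting of range at most $2mR$. Cost perturbations in the dual simplex method correspond in the same way to the column matroid itself.

**Remark 2:** (a) A linear function on dependencies that is integral on circuits is given by a weighting whose entries are bounded by its range. (b) Weightings with ranges $W_1,\dots,W_s$ can be combined into one, of range less than $\prod(1+W_j)$, that vanishes on a circuit only if all of them do.

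**Proof:** For (a), put zero on a basis and use the values on the fundamental circuits. For (b), take $w_1+(1+W_1)w_2+(1+W_1)(1+W_2)w_3+\cdots$. ∎

### The Three Grids

Let the $k\times k$ grid have vertices $(i,j)$, where $i$ is the row.

- The *Möbius grid* of order $k$ adds the edges from $(1,j)$ to $(k,k+1-j)$.
- The *fan grid* adds two vertices, each adjacent to the whole first row.
- The *vortex grid* [20] is the product of a $k$-vertex path and a $4k$-cycle, with added edges $\{4i-3,4i-1\}$ and $\{4i-2,4i\}$, $1\le i\le k$, on one boundary cycle.

The minors of Möbius grids are exactly the projective-planar graphs. A plane graph with pairs of crossing edges added in sequence along its outer face is a minor of a vortex grid.

**Remark 3:** Let $G$ arise from $H$ by adding vertices, each joined to a clique of at most three vertices of $H$, and then deleting edges. This includes subdividing edges. If $H$ excludes a complete graph, a Möbius grid or a fan grid as a minor, then $G$ excludes one of boundedly larger order.

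**Proof:** In a model of a simple minor of minimum degree four, no added vertex forms a branch set alone. Such a minor is therefore a minor of $H$. For $k\ge4$, a Möbius grid of order $k+2$ has a minor of minimum degree four containing the one of order $k$: contract its boundary cycle. For a fan grid, contract each of the three sides other than the first row. ∎

### Results Used

**(Q1)** A regular matroid that is not graphic, cographic or $R_{10}$ is a 1-, 2- or 3-sum of two matroids isomorphic to proper minors of it [19]. The *amalgam* (generalized parallel connection) of regular matroids over the empty set, an element or a triangle is regular [7].

**(Q2)** The graphs excluding a fixed vortex grid have, for some $k$, tree decompositions in which every torso has Euler genus at most $k$ after at most $k$ vertices are deleted [20, Theorem 7].

**(Q3)** An $n$-vertex graph excluding a fixed minor has treewidth $O(\sqrt n)$ [1].

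**(Q4)** A graph embedded with sufficiently large face-width in a surface other than the sphere has any prescribed graph on that surface as a minor [16]. In a 3-connected graph that is plane or has face-width at least three, the faces are bounded by induced nonseparating cycles [14].

**(Q5)** In a tangle, call a vertex set $Z$ *independent* if it lies on the small side of no separation of order less than $|Z|$. Up to the order of the tangle these sets form a matroid, and the rank of a set is the least order of a separation having it on the small side [17]. If $Z$ is independent and the tangle has large enough order in terms of $|Z|$, there is a $|Z|\times|Z|$ grid minor with a vertex of $Z$ in each branch set of its first row [13].

## 3. NETWORKS THAT REQUIRE HIGH PRECISION

In this section weights lie in an abelian group $\Gamma$ with $|\Gamma|<2^d$. An integer resolving weighting of range $W$ still resolves modulo $W+1$. Hence a graph on which every such weighting has a zero cycle has precision at least $d$.

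Two oriented cycles can be *spliced* if they meet only in one edge and its ends and traverse that edge in opposite directions. Their sum is then a cycle.

By the pigeonhole principle, any $d$ elements of $\Gamma$ satisfy a nontrivial *relation* with coefficients $0,\pm1$. For a list of elements, fix a most frequent subset sum and call it *popular*. An index set $J$ is *free* for the list if every subset of $J$ is the trace on $J$ of a subset having the popular sum.

**Lemma 1:** Given two lists with the same indices, any $24d$ indices include $d$ that are free for both.

**Proof:** The subsets with the popular sum have more than $2^{s-d}$ traces on any $s$ indices. For $s\ge6d$ this exceeds $\sum_{i\le s/4}\binom si$. By the Sauer–Shelah lemma [18], some free subset has more than $s/4$ elements. Apply this twice. ∎

### The Pinwheel

**Theorem 1:** For every $d$ there are a projective-planar graph and a minor of a vortex grid, each with $O(d^2)$ edges and precision at least $d$.

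**Proof:** *Construction.* Draw a counterclockwise triangle $p_1p_2p_3$ in a disc, with indices modulo 3. The arc $\alpha_i$ starts on the boundary of the disc, runs straight through $p_i$, and stops just beyond $p_{i+1}$. Across its part before $p_i$ draw a spur, which starts just to its right and leaves on its left for the boundary. The six boundary points occur in the order

$$\text{start}_1,\ \text{spur}_2,\ \text{start}_2,\ \text{spur}_3,\ \text{start}_3,\ \text{spur}_1 .$$

Make opposite members of this order antipodal, and form the projective plane. The spur at $\alpha_{i-1}$ becomes the initial piece of $\alpha_i$. Thus $\alpha_i$ reaches $\alpha_{i+1}$ at its *near end* and, through the crosscap, $\alpha_{i-1}$ at its *far end*. In both cases it arrives from the left.

Replace each arc by $3K$ parallel copies, where $K=72d$, and make all crossings vertices. This graph has $O(d^2)$ edges. Group the copies into $K$ *lanes*, numbered from the left. Each lane consists, from left to right, of a *guard* and two *rails*.

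Where the rails of an arriving lane cross the guard and first rail of another lane, they enclose a quadrilateral, called a *tooth* of the latter. Each lane has two rows of $K$ teeth. Orient the teeth counterclockwise, so that each row is a list of weights with a popular sum.

*Choice of hubs.* Choose a *hub* lane $c_i$ in each family. The rails of lane $r$ of family $i$, closed at both ends along the guards of the hubs $c_{i+1}$ and $c_{i-1}$, form a cycle. Orient it counterclockwise at its near end. Let $F_i^r$ be its weight plus the popular sums of its own two rows of teeth. This value does not depend on $c_i$.

Given $c_{i-1}$ and $c_{i+1}$, call $r$ *good* if it is the least member of a set $J$ such that

- $J$ is free for both rows of hub teeth that face family $i$, and
- $\sum_{j\in J}\varepsilon_jF_i^j=0$ for some signs $\varepsilon_j=\pm1$ with $\varepsilon_r=1$.

By Lemma 1, any $24d$ indices include a good one. Fewer than $3\cdot24d\cdot K^2=K^3$ triples of hubs therefore have a member that is not good. Fix a triple whose members are all good, with sets $J_1,J_2,J_3$.

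*The zero cycle.* For $j\in J_i$ take the cycle of lane $j$, splice to it a set of teeth with the popular sum from each of its rows, and multiply by $\varepsilon_j$. The resulting cycles have total weight zero.

Freeness allows the hub teeth to be chosen as follows. If $\varepsilon_j=1$, the tooth at the near end of lane $j$ is present and the one at its far end is absent. If $\varepsilon_j=-1$, the reverse holds. The single exception is lane $c_3$, for which both are absent.

An arriving lane crosses only unused lanes before it stops at the guard of a hub. Two chosen cycles therefore meet only in the guard edge of a present tooth. They traverse it in opposite directions, since the crosscap reverses orientation. These contacts form a tree: $c_1$ meets $c_2$, $c_2$ meets $c_3$, and the other lanes are leaves. Splicing gives a single cycle of weight zero.

*The vortex case.* Omit the spurs and the crosscap, and give each lane a guard and four rails. At the boundary of the disc join rails 1 and 3, and rails 2 and 4, by two crossing edges. The graph is a minor of a vortex grid.

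Close rails 1, 2 and rails 3, 4 along the guard of hub $c_{i+1}$. This makes the lane a single cycle whose two strips have opposite orientations. Regard the first strip as the near end and the second as the far end. Each lane again has two rows of $K$ teeth, and the same argument applies. ∎

### Nested Fans

**Theorem 2:** A class closed under minors and 2-sums that contains all fan grids has, for every large $m$, a member with at most $m$ edges and precision $\Omega(\log^2m/\log\log m)$.

**Proof:** *Construction.* Put $L=24d$, $t=Ld$ and $c=d(t+1)$, and let $N$ be a parameter. Take a rectangular fan grid with its first row at the bottom and with added vertices $a,b$. Number the columns from $-2L$.

To the right of column $2L$, mark $N$ disjoint *blocks* of the bottom row. Block $i$ runs from $u_i$ to $v_i$ and carries $L$ disjoint unit squares, its teeth. In column 0 mark $c$ vertical edges, the *sites*. Leave $2L+2$ free rows below, between and above the sites, and one free column on the right.

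Let $G_0$ be the edge $ab$. Let $G_h$ be this fan grid with each site replaced by a copy of $G_{h-1}$, attached at its vertices $a,b$. A fan grid with the edge $ab$ added is a minor of a larger fan grid. By induction $G_h+ab$ belongs to the class.

It will be shown that under a resolving weighting the $a$–$b$ paths of $G_h$ have at least $N^h$ distinct weights. For a site $z$ let $S_z$ be the set of weights of upward paths through its copy, and put $D_z=S_z-S_z$.

*A replaceable site.* Some site $z$ has the following property. For every $\delta\in D_z$ and every set $Y$ of at most $t$ sites, $\delta$ is a sum of fewer than $d$ elements taken from sets $D_y$ with distinct $y\notin Y$.

Otherwise every site has a counterexample $(\delta_z,Y_z)$. Choose $d$ distinct sites in turn, each outside the sets $Y_z$ of its predecessors. A relation among their elements $\delta_z$ expresses its first term by the later ones, a contradiction.

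*Translates.* Let $\phi_i$ be the weight of a path $a,u_i,\dots,v_i,b$ that detours over a set of teeth with the popular sum. Consider the clockwise cycle formed by column 0, the top row, the last column and the bottom row, with such detours in every block. Delete its passage through block $i$ and add the edges $au_i$ and $v_ib$. Varying the path through site $z$ gives $a$–$b$ paths with all weights in $\phi_i+\gamma+S_z$, where $\gamma$ does not depend on $i$. It suffices to show that these $N$ sets are disjoint.

Suppose that $\delta=\phi_j-\phi_i\in D_z$ with $i<j$. Choose $L$ representations of $\delta$ on disjoint sets of sites. Route $L$ disjoint nested arches from the top edges of the teeth of block $i$ to those of block $j$. Each arch is a cycle with two parallel strands, which rise past all the sites, turn at the top, and descend straight to block $j$.

Any $2L$ rising strands can be shifted sideways, in order, within $2L$ rows. The routing can therefore send one strand of arch $r$ through all the sites of representation $r$. Each arch, oriented clockwise, then has two versions, with weights $F_r$ and $F_r+\delta$.

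The cycle $a,u_i,\dots,v_i,b,v_j,\dots,u_j,a$ with popular detours has weight $-\delta$. An arch can be spliced to it with sign $+1$ at a tooth of block $i$, and with sign $-1$ at a tooth of block $j$. By Lemma 1 there is a relation $\sum\varepsilon_rF_r=0$, with some $\varepsilon_r=1$, on a set that is free for both blocks. Choose the teeth so that each arch in the relation touches the cycle only at its proper end. Splice these arches, using the second version of one positive arch. The result has weight zero, a contradiction.

*Size.* If $N=\lceil2^{d/h}\rceil$, there would be more path weights than group elements, so $G_h$ has precision at least $d$. It has at most $Nd^{O(1)}c^h$ edges. For $h=\lceil\sqrt{d/\log d}\,\rceil$ this number is $2^{O(\sqrt{d\log d})}$. ∎

## 4. SPLITTINGS AND THE CONSTRUCTION OF WEIGHTINGS

The weightings are built by a recursion of logarithmic depth, as in [3, 9]. Contributions from different levels are kept apart by divisibility.

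A *splitting* of $M$ is a partition of $E$ into *cells* of at most $3m/4$ elements, together with a set of *active* circuits that includes all circuits meeting two cells. A *test* is a weighting that vanishes on the inactive circuits. For a constant $K$, three types of splitting are distinguished.

*Type I.* Some test of range at most $2^{K\sqrt m}$ is nonzero on all active circuits.

*Type II.* Some test of range at most $m^K$ is nonzero on all active circuits. In addition each cell has $K$ *parity tests*, at least one of which is odd on any active circuit meeting the cell.

*Type III.* There are $K$ parity tests in all, and a test $g_U$ for each cell $U$. Every active circuit $x$ on which the parity tests are even can be signed so that $0\le g_U\cdot x\le K$ for all $U$, with $g_U\cdot x>0$ whenever $x$ meets $U$.

**Lemma 2:** Suppose that all restrictions of $M$ with at least two elements have splittings of one type, with a fixed $K$. Then the precision of $M$ is $O(\sqrt m)$ for Type I, $O(\log^2m/\log\log m)$ for Type II, and $O(\log m)$ for Type III.

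**Proof:** Splitting recursively gives a tree of *parts* of depth $O(\log m)$. Normalize the tests by Remark 2(a) and extend them by zero. By Remark 2(b) it suffices to give a list of weightings that have no common zero circuit. One weighting disposes of loops.

The *top* of any other circuit $x$ is the first part containing it in which it is active. Only the tests of its top, and of the descendants of the top that it meets, can be nonzero on $x$.

If one test $h^P$ is chosen in each part, then $\sum_P2^{\mathrm{depth}(P)}h^P$ is nonzero on every circuit for which the test of its top is odd. This remains true modulo a power of two of size $m^{O(1)}$. A sum of this kind therefore costs $O(\log m)$ bits.

*Type I.* For each depth $j$, add the tests of the parts at that depth. This costs $O(\sqrt{(3/4)^jm}+\log m)$ bits, and the total is $O(\sqrt m)$.

*Type II.* Put $q=\lceil\sqrt{\log m}\,\rceil+1$. A part $P$ has at most $q$ cells of size at least $|P|/q$. Their parity tests give $Kq$ sums, which detect every circuit meeting such a cell of its top. These cost $O(\log^{3/2}m)$ bits.

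Next, for each value of $\lfloor\log_q|P|\rfloor$, add the tests of polynomial range of all parts with that value. A remaining circuit meets no proper descendant of its top with the same value, so it is detected. There are $O(\log m/\log\log m)$ such sums, of $O(\log m)$ bits each.

*Type III.* After $K$ parity sums are listed, it remains to detect the circuits on which the parity tests of the top are even.

For a cell $U$ of $P$, let $\lambda(U)$ be the least of $1,2,4,\dots$ with $|U|\ge2^{-\lambda(U)}|P|$. Then $\lambda(U)\le3\log_2(|P|/|U|)$, and at most $2^\lambda$ cells of $P$ have a given value $\lambda$. Choose an integer $C$ with $2^C>2K$. Put $s(E)=0$ and $s(U)=s(P)+2C\lambda(U)$, so that always $s(U)\le6C\log_2m$. Define

$$w=\sum_P\ \sum_{U\text{ a cell of }P}2^{\,s(P)+C\lambda(U)}\,g_U .$$

Let $x$ have top $P$, and let $\lambda$ be the least $\lambda(U)$ among the cells of $P$ with $g_U\cdot x\ne0$. The cells with this value contribute $2^{s(P)+C\lambda}\nu$, where $0<\nu\le K2^\lambda<2^{C\lambda}$.

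The other nonzero terms of $P$ have $\lambda(U)\ge2\lambda$. Nonzero terms of descendants come from cells met by $x$, and these cells have $\lambda(U)\ge\lambda$. All such terms are divisible by $2^{s(P)+2C\lambda}$, so $w\cdot x$ is not. Reducing $w$ modulo $2^{\lceil6C\log_2m\rceil}$ completes the proof. ∎

## 5. PROPERTIES OF NETWORKS WITH EXCLUDED GRIDS AND THE CLASSIFICATION

### Cells in a Network

Let the edges of a loopless graph $G$ carry a measure of total at most 1. A set is *light* if its measure is at most $1/2$, and *heavy* otherwise. Single edges are assumed light. A splitting of $G$ is defined as before, except that the cells must be light and the active cycles are those meeting two cells.

The net flow of a cycle out of a vertex $v$ along the edges of a cell $U$ is a test with values $0,\pm1$, called a *flow test*. It is nonzero exactly when the cycle *switches* at $v$ between $U$ and another cell.

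For a vertex set $S$, an *$S$-bridge* is an edge with both ends in $S$, or a component of $G-S$ with all its incident edges. Its *attachments* are its vertices in $S$. Every tree decomposition has a bag whose bridges are all light: assign each edge to a bag containing it and take a centroid.

**Remark 4:** If all $S$-bridges are light, then $G$ has a splitting with $3|S|$ flow tests, at least one of which is nonzero on each active cycle.

**Proof:** Among any four sets, the two lightest have a light union. The bridges can thus be merged into at most three light cells, and cycles switch only at $S$. ∎

By (Q3), graphs excluding a fixed minor have splittings of Type I. If $|S|$ is bounded, Remark 4 gives Types II and III as well. It may therefore be assumed that *every set of fewer than $\theta$ vertices has a heavy bridge*. Below, "bounded" means bounded in terms of $k$, and the constant $\theta$ is chosen last.

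**Lemma 3:** Let $G$ have a decomposition as in (Q2) and no Möbius grid minor of order $k$. Then there are disjoint vertex sets $A$ and $X$, with $|A|$ bounded, that have the following properties.

(a) Every $(A\cup X)$-bridge has at most three attachments in $X$. For each $T$, the union $U_T$ of the bridges whose attachment set in $X$ is $T$ is light.

(b) Let $G^*$ consist of $X$ and, for each nonempty $U_T$ with $|T|\ge2$, a *cell vertex* joined to $T$. Then $G^*$ has a cellular embedding in an orientable surface of Euler genus at most $k$, and every face $f$ is bounded by a cycle $\partial f$. If $\partial f$ has more than four vertices, it is induced and $G^*-\partial f$ is connected.

**Proof:** Start with a bag whose bridges are light. Let $A$ be its deleted vertices and $X$ the rest. Let $H$ be the graph on $X$ that joins attachments of a common bridge. It is a subgraph of the torso minus $A$, so it has Euler genus at most $k$. Fix a large constant $r\ge4$, and apply the following steps as long as possible, preferring the first.

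*Step 1.* Suppose $H-S$ is disconnected, where $|S|\le2$ or $S$ is a triangle. The heavy $(A\cup S)$-bridge determines one component of $H-S$. Delete the other components from $X$. The new bridges are light, and the new $H$ is a minor of the old.

*Step 2.* Suppose a noncontractible simple closed curve meets $H$ in fewer than $r$ points, all of them vertices. Move these to $A$. Each component of the new $H$ embeds in a surface of smaller Euler genus.

Step 2 occurs at most $k$ times, so $|A|$ is bounded, and hence $|X|>4$. At the end $H$ is 3-connected, and it is plane or has face-width at least $r$. Every triangle is contractible and does not disconnect $H$, so it bounds a face. A $K_4$ would then be all of $H$, so attachment sets have at most three vertices. Each $U_T$ avoids the heavy $(A\cup T)$-bridge. This proves (a).

Every triangle-free simple minor of $H$ is a minor of $G$. Indeed, a minimal model contains no triangle. If each of its edges is assigned to a bridge producing it, a bridge receives at most two edges, and its interior can be contracted onto their common end. By (Q4), the surface is therefore orientable when $r$ is large.

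Draw each cell vertex on its edge or in its triangular face of $H$. Every face of $G^*$ is a quadrilateral or corresponds to a face of $H$ that holds no cell vertex. The faces of $H$ are bounded by induced nonseparating cycles, which gives the rest of (b). ∎

The next remark is the surface weighting of [10, 11].

**Remark 5:** Let a graph be cellularly embedded in an orientable surface of Euler genus $g$, with a root face. There are $g$ *homology weightings* and one *face weighting* per face, all with entries $0,\pm1$, that have the following property. Suppose a closed trail can be perturbed into a simple closed curve, and all homology weightings are even on it. Then the curve separates the surface. For one direction of the trail, the face weightings equal 1 on the side away from the root and 0 on the other side.

**Proof:** Use crossing numbers with a homology basis of dual cycles, and with dual paths from the root. A simple closed curve that is null-homologous modulo 2 is separating. ∎

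The cells $U_T$ form a splitting of Type II. Each has boundedly many boundary vertices, whose flow tests serve as its parity tests. Number the cells. For $a\in A$, the sum over $i$ of $i$ times the flow test of cell $i$ at $a$ detects any switch at $a$. An active cycle that does not switch in $A$ traces a cycle of $G^*$, which is detected by a homology weighting or by the sum of the face weightings. These are boundedly many tests of polynomial range.

### Drawing the Apex Vertices

Suppose in addition that no subdivision of $G$ has a fan grid minor of order $k$. It will be shown that the vertices of $A$ can essentially be drawn in the surface.

Place the measure of $U_T$ on its cell vertex, or on $v$ if $T=\{v\}$. This vertex is an *$a$-root* if $U_T$ is attached to $a\in A$. The graph $G^*$, with $a$ joined to all $a$-roots, is a minor of a subdivision of $G$.

For $S\subseteq V(G^*)$, let $S'\subseteq X$ be obtained by replacing each cell vertex of $S$ by its neighbors. If $S$ is small, the heavy $(A\cup S')$-bridge shows that $G^*-S$ has a heavy component. These components define a tangle in $G^*$ whose order grows with $\theta$. A set has bounded rank exactly when it misses the heavy component of $G^*-S$ for some bounded $S$.

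Put $\tau=2k+3$. By Euler's formula, no graph drawn in the surface has a $K_{3,\tau}$ minor.

**Lemma 4:** Given $\ell$, let $Z$ be a sufficiently large independent set. Then $V(G^*)$ can be partitioned into the branch sets of an $\ell\times\ell$ grid whose first-row sets $V_1,\dots,V_\ell$ contain vertices $z_j\in Z$. When spanning trees of the branch sets are contracted, the unit squares bound discs that together form a closed disc $D$.

**Proof:** Take a larger grid from (Q5), and consider $k+1$ well separated $\ell\times\ell$ subgrids along its first row. Suppose each has a square that does not bound a disc face of the large grid. Cut the surface along these $k+1$ squares.

The rest of the grid is connected. It lies in a piece with at least $k+1$ boundary circles, whose Euler characteristic is at most $1-k$. The total is at least $2-k$, so another piece is a disc, a contradiction. Keep a subgrid with no such square and extend its branch sets to cover $G^*$. ∎

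A face inside $D$ meets at most two of the sets $V_j$. A face $f$ outside $D$ meets only branch sets on the perimeter. If such a face meets $V_j$, where $1<j<\ell$, let $Q_j$ be a path through $V_j$ from $\partial f$ to the branch set below $V_j$, with only its first vertex $q_j$ on $\partial f$.

An $a$-root on $\partial f$ is called *exposed* to $f$, with one exception. Suppose it is the cell vertex of $U_{\{x,y,z\}}$, with $x,y$ its neighbors along $\partial f$. If the cell contains disjoint $x$–$y$ and $a$–$z$ paths avoiding $A-a$, called a *cross*, the root is not exposed.

The following lemma is in the spirit of the face covers of [5].

**Lemma 5:** For each $a\in A$ there are boundedly many faces such that the $a$-roots exposed to none of them have bounded rank.

**Proof:** It is first shown that an independent set $Z$ of $a$-roots, no three of which are exposed to a common face, is bounded. Otherwise apply Lemma 4 with $\ell$ large. Each $V_j$ is adjacent to $a$.

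*Long edges.* Call an edge at $V_j$, $3\le j\le\ell-2$, *long* if it leads to a perimeter set other than $V_{j-1},V_j,V_{j+1}$. Select one long edge at each $V_j$ that has one. Those ending in the first row span intervals of columns. Each of the following cases gives a fan grid with added vertices $a$ and $b$.

- If $k$ of the edges end outside the first row, let $b$ be the part of the perimeter outside that row.
- If $2k$ intervals contain one column, then $k$ of the edges start strictly on one side of it. Let $b$ be that column and everything on its other side.
- If $k$ intervals are disjoint, let $b$ follow the first row but take the long edge over each of them. Merge the skipped sets into the second row.

Fewer than $k+2k^2$ of the sets $V_j$ therefore have long edges. Choose a wide window $p<j<q$ without any, and let $W$ be the union of its sets $V_j$.

*A face along the window.* Count the sides of edges between $W$ and $V_p$ that face the outside of $D$. The grid edge has one such side, and every other edge has two or none. Each passage through $W$ of a face outside $D$ enters and leaves by edges to $V_p$ or $V_q$. Since the count is odd, some face $f$ passes from $V_p$ to $V_q$. It meets every set of the window.

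*Escape paths.* All but two of the $z_j$ are not exposed to $f$. For such a $j$, well inside the window, put $y_j=z_j$ if $z_j\notin\partial f$. Otherwise $z_j$ has a cross, and $y_j$ is taken to be its third neighbor, which lies off $\partial f$.

The graph $G^*-\partial f$ is connected. Follow a path in it from $y_j$ until it first reaches the second row or some $Q_i$. Before its last vertex this path meets fewer than $\tau$ of the sets $V_i$. Otherwise an initial segment $R$ meets $\tau$ of them. In each, the component of $V_i-R$ containing $q_i$ is adjacent to $R$, to the second row, and to a new vertex placed in $f$. This is a $K_{3,\tau}$ minor.

The path thus stays within $\tau+1$ columns of $j$. Merge it with the second-row sets and the paths $Q_i-q_i$ of those columns. The merged set is adjacent to $\partial f$ and to $a$. Where $z_j$ has a cross, route $\partial f$ along one path of the cross and reach $y_j$ from $a$ along the other. Doing this for $k$ well separated columns gives a fan grid with $b=\partial f$, a contradiction.

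*The cover.* Now let $Z$ be maximal. Take the faces that contain two vertices of $Z$ and meet the heavy component of $G^*-Z$. Each pair of vertices lies on fewer than $\tau$ such faces, since otherwise there is a $K_{3,\tau}$ minor. By maximality, every $a$-root is exposed to one of these faces or lies in the matroid closure of $Z$. ∎

**Lemma 6:** For every face $f$ there is a bounded set $S$ that meets $\partial f$ and has the following property. Each subpath of $\partial f$ within the heavy component of $G^*-S$ contains roots of at most one vertex of $A$.

**Proof:** Travel once around $\partial f$, ending the current arc as soon as it contains roots of two vertices of $A$. It suffices to show that the last vertices of the arcs have bounded rank.

Otherwise there is a large independent set $Z$ of them whose arcs are pairwise nonadjacent and all contain roots of the same pair $a,b$. Apply Lemma 4. The face $f$ meets every $V_j$, so it lies outside $D$.

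Extend the arcs of the $z_j$ forward to paths $J_j$ that partition $\partial f$. Each has at least two vertices and can be joined to both $a$ and $b$. If this needs two bridges of one cell, contract the second onto a neighboring vertex of the path.

No $J_i$ contains $q_j$ for $\tau$ indices $j\ne i$. Otherwise place two vertices in $f$, one joined to $J_i$ and one to the rest of $\partial f$. These two vertices and the second row would be adjacent to $\tau$ sets $V_j$.

Hence $k$ of the vertices $q_j$ lie in distinct paths. Merging each such path with $Q_j$ and the set below $V_j$ gives a fan grid, a contradiction. ∎

**Lemma 7:** Under these assumptions, $G$ has a splitting of Type III.

**Proof:** Take the faces of Lemma 5 for all $a\in A$. Choose one bounded set $S$ that cuts off all the uncovered roots and satisfies Lemma 6 for all these faces. The heavy $(A\cup S')$-bridge is a union of cells $U_T$. Keep these cells, and merge all other edges into one light cell $U_0$. Its boundary lies in $A\cup S'$.

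Each chosen face has boundedly many maximal boundary paths in the heavy component. Beside each path that contains roots, draw inside the face a *copy* of the one vertex of $A$ to which they belong.

A retained cell is attached to at most one $a\in A$. If it is, join it to the corresponding copy of $a$ in a face to which its root is exposed. A cell $U_{\{v\}}$ receives a cell vertex next to $v$. All cell vertices now have degree at most four.

As parity tests take the following boundedly many.

- The flow tests of $U_0$.
- For each copy of $a$, the net flow from $a$ into the cells joined to that copy.
- The homology weightings of the enlarged drawing, applied to the flow tests.

Let all of them be even on an active cycle. The cycle avoids $U_0$, and its two edges at any $a\in A$ belong to the same copy. It therefore traces a closed trail in the drawing. Only a cell vertex of degree four can be visited twice, and the two visits do not cross because its root is exposed. Remark 5 applies.

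Let $g_U$ be the sum of the face weightings of the faces incident with the vertex of $U$, and put $g_{U_0}=0$. These values lie between 0 and 4. If the cycle meets $U$, the trail uses an edge at its vertex, and one face at that edge has value 1. ∎

### From Networks to Regular Matroids

The reduction below resembles the star decomposition of [2].

**Lemma 8:** In a minor-closed class of regular matroids, all members with $m\ge2$ have splittings with a common constant $K$. They can be chosen of Type I if the class omits a graphic matroid. They can be chosen of Type II if it omits a Möbius grid and a vortex grid, and of Type III if it also omits a fan grid.

**Proof:** A *frame* for $M$ consists of the following data.

- A regular extension $M^+$ of $M$.
- A set $N$ of new elements forming a simple matroid isomorphic to a minor of $M$.
- A partition of $E$ into *branches* $E_i$ of size at most $m/2$.
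- For each branch an *anchor* $T_i\subseteq N$, which is empty, one element or a triangle.

It is required that $y_i\in\operatorname{span}E_i$ and $\sum y_i\in\operatorname{span}N$ imply $y_i\in\operatorname{span}T_i$ for all $i$. This is a rank condition, so it does not depend on the field. A parallel copy of the simplification of $M$, with singleton branches, is a frame. Choose a frame in which $N$ has least rank.

*The center.* Suppose $N$ is a sum or an amalgam, over $T$, of two minors of smaller rank. Adding $T$ to $M^+$ preserves regularity by (Q1), because the result is an iterated amalgam. Each anchor lies in the span of one of the two sides. Merge the branches of the side carrying at most $m/2$ elements into one branch anchored at $T$. Simplifying the other side gives a frame of smaller rank, a contradiction.

The summands of a simple binary matroid have smaller rank. By (Q1), $N$ is therefore graphic, cographic or $R_{10}$. Also, $N/T$ is connected for every triangle $T$.

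If $N$ has rank at least three, the branches with a common anchor have at most $m/2$ elements in all. Otherwise that anchor could replace $N$, with all other branches merged. In this case branches with equal anchors are merged.

*Projection of circuits.* For a dependency $x$ put $y_i(x)=\sum_{e\in E_i}x_e\mathbf a_e$. This vector lies in $\operatorname{span}T_i$. Let $x$ be a circuit meeting both $E_i$ and its complement. The spans of its two parts meet exactly in the line of $y_i(x)$.

Since $M^+$ is binary, each of these spans meets $\operatorname{span}T_i$ in a subspace spanned by elements of $T_i$. Thus $y_i(x)$ is parallel to some $\mathbf a_t$ with $t\in T_i$, and unimodularity gives $y_i(x)=\pm\mathbf a_t$. If each branch is given its own copy of its anchor, these elements $t$ form a circuit, by the minimality of $x$.

*Graphic center.* Let $N$ be the cycle matroid of $H$. Form $G$ from the vertices of $H$ by adding, for each nonempty anchor, a vertex $v_i$ joined to the ends of its edges. Spread the measure $|E_i|/m$ equally over the edges at $v_i$. Dependencies of $M$ map linearly to circulations of $G$, and circuits meeting two branches map to cycles.

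A decomposition (Q2) of $H$ extends to $G$ by adding leaf bags, and the other exclusions pass to $G$ by Remark 3. So $G$, which has at most $3m$ edges, has a splitting of the required type.

For each cell $U$ of $G$, unite the branches that have at least two of their edges in $U$. These unions are disjoint and have at most $3m/4$ elements. Every other branch becomes a cell by itself. Call a circuit active if its image is an active cycle, and pull back the tests. A lone branch uses the parity tests, or the sum of the tests $g_U$, of the at most three cells containing its edges.

*Other centers.* Here $N$ has rank at least three. Take the branches as cells, and call a circuit active if it meets two of them. The coordinates of $y_i$ in a basis from $T_i$ are parity tests for $E_i$. For $R_{10}$ there are boundedly many branches, and these tests give all three types.

Let $N$ be the bond matroid of a connected graph. Since $N/T$ is connected, each triangle $T$ is the star of a vertex of degree three, its *center*. Subdivide edges so that the anchors become disjoint, and choose a root that is not a center.

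A dependency $x$ determines a potential on the vertices other than the centers, linear in $x$ and zero at the root. For an active circuit this potential is, up to sign, the indicator of one side of a bond. Let $g_{E_i}$ be the sum of the potentials at those ends of edges of $T_i$ that are not centers. It lies between 0 and 3, and is positive when $x$ meets $E_i$. This is Type III, and $\sum_ig_{E_i}$ supplies Types I and II. ∎

The last construction is the NAP perturbation, taken one node at a time.

### The Classification

**Theorem 3:** Let $\mathcal M$ be a minor-closed class of regular matroids that omits some graphic matroid. Let $p(m)$ be the greatest precision of a member with at most $m$ elements.

(1) If $\mathcal M$ contains all Möbius grids or all vortex grids, then $p(m)=\Theta(\sqrt m)$.

(2) Otherwise $p(m)=O(\log^2m/\log\log m)$. If moreover $\mathcal M$ contains all fan grids and is closed under 2-sums, then $p(m)=\Theta(\log^2m/\log\log m)$.

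(3) If $\mathcal M$ omits a grid of each of the three kinds, then $p(m)=O(\log m)$.

**Proof:** The upper bounds follow from Lemmas 2 and 8. The lower bounds are Theorems 1 and 2. ∎

## 6. COMPUTATIONAL CONSIDERATIONS

Table I lists some consequences for network problems.

**Table I. Bits Required by a Fixed Perturbation**

| Degeneracy | Networks | Bits |
|---|---|---|
| Primal | All [4, 8, 15] | $O(\log m)$ |
| Dual | No $K_5$ minor [3], or on a fixed orientable surface [10] | $O(\log m)$ |
| Dual | No $K_{3,4}$ minor | $O(\log m)$ |
| Dual | No $K_6$ minor | $\Theta(\log^2m/\log\log m)$ |
| Dual | No $K_t$ minor for a fixed $t\ge7$, or on a fixed nonorientable surface | $\Theta(\sqrt m)$ |

The graphs $K_{3,4}$ and $K_6$ are projective-planar. They are minors of $K_7$, which is a minor of a vortex grid [20] but is not projective-planar. Fan grids contain $K_{3,4}$ as a minor. They do not contain $K_6$, since deleting one vertex makes them planar. Finally, excluding a 3-connected graph gives a class closed under 2-sums.

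In case (3) of Theorem 3, Remark 1 shows that every entering rule gains at least $m^{-O(1)}$ per pivot, from any feasible basis of the perturbed problem. The lower bounds concern fixed perturbations only. They do not bound pivot counts or restrict tie-breaking rules that adapt to the run.

Three matters remain open.

- Closure under 2-sums cannot be dropped from the lower bound in (2). Graphs that become planar when one vertex is deleted include all fan grids, yet one extra weighting at that vertex gives them precision $O(\log m)$. The exact criterion for classes without this closure is not determined here.
- For classes containing all graphs, the precision is only located between $\Omega(\sqrt m)$ and $m$.
- No attempt has been made to compute the weightings efficiently or to estimate the constants.

## REFERENCES

1. N. Alon, P. Seymour, and R. Thomas, "A Separator Theorem for Nonplanar Graphs," *Journal of the AMS* 3 (1990), 801-808.
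2. M. Aprile and S. Fiorini, "Regular Matroids Have Polynomial Extension Complexity," *Mathematics of Operations Research* 47 (2022).
3. R. Arora, A. Gupta, R. Gurjar, and R. Tewari, "Derandomizing Isolation Lemma for $K_{3,3}$-free and $K_5$-free Bipartite Graphs," *STACS* (2016).
4. R. Barr, J. Elam, F. Glover, and D. Klingman, "A Network Augmenting Path Basis Algorithm for Transshipment Problems," Research Report CCS 272, The University of Texas at Austin (1978).
5. T. Böhme and B. Mohar, "Labeled $K_{2,t}$ Minors in Plane Graphs," *Journal of Combinatorial Theory B* 84 (2002).
6. C. Bourke, R. Tewari, and N. Vinodchandran, "Directed Planar Reachability Is in Unambiguous Log-Space," *ACM Transactions on Computation Theory* 1 (2009).
7. T. Brylawski, "Modular Constructions for Combinatorial Geometries," *Transactions of the AMS* 203 (1975), 1-44.
8. W. Cunningham, "A Network Simplex Method," *Mathematical Programming* 11 (1976), 105-116.
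9. S. Datta, C. Gupta, R. Jain, A. Mukherjee, V. Sharma, and R. Tewari, "Reachability and Matching in Single Crossing Minor Free Graphs," arXiv:2103.13940.
10. S. Datta, R. Kulkarni, R. Tewari, and N. Vinodchandran, "Space Complexity of Perfect Matching in Bounded Genus Bipartite Graphs," *Journal of Computer and System Sciences* 78 (2012).
11. J. Erickson, K. Fox, and L. Lkhamsuren, "Holiest Minimum-Cost Paths and Flows in Surface Graphs," *STOC* (2018), 1319-1332.
12. D. Kane, S. Lovett, and S. Rao, "The Independence Number of the Birkhoff Polytope Graph, and Applications to Maximally Recoverable Codes," *SIAM Journal on Computing* 48 (2019).
13. D. Marx, P. Seymour, and P. Wollan, "Rooted Grid Minors," *Journal of Combinatorial Theory B* 122 (2017), 428-437.
14. B. Mohar and C. Thomassen, *Graphs on Surfaces*, Johns Hopkins University Press (2001).
15. J. Orlin, "On the Simplex Algorithm for Networks and Generalized Networks," *Mathematical Programming Study* 24 (1985), 166-178.
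16. N. Robertson and P. Seymour, "Graph Minors. VII. Disjoint Paths on a Surface," *Journal of Combinatorial Theory B* 45 (1988), 212-254.
17. N. Robertson and P. Seymour, "Graph Minors. X. Obstructions to Tree-Decomposition," *Journal of Combinatorial Theory B* 52 (1991), 153-190.
18. N. Sauer, "On the Density of Families of Sets," *Journal of Combinatorial Theory A* 13 (1972), 145-147.
19. P. Seymour, "Decomposition of Regular Matroids," *Journal of Combinatorial Theory B* 28 (1980), 305-359.
20. D. Thilikos and S. Wiederrecht, "Killing a Vortex," *FOCS* (2022); full version arXiv:2207.04923.
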